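# Beyond the asymptotic variance of a belief net response: SETH-tight costs for the central moments of forward queries in binary nets

Claude

*Autonomous unpublished manuscript*

## Abstract

When the parameters of a belief net have independent Dirichlet posteriors, the response to a query is a random variable. Van Allen, Singh, Greiner and Hooper compute its *asymptotic* variance at the cost of inference, which is $O(n2^w)$ for $n$ binary variables and induced width $w$. We ask how much of the *true* posterior distribution is available at this cost.

We consider *forward* queries, in which every parent of an evidence variable is also an evidence variable. These include all queries without evidence. For binary variables, and assuming the randomized Strong Exponential Time Hypothesis (SETH), we determine the best exponent $c$ in a running time $\mathrm{poly}\cdot 2^{cw}$ for the central moment of each fixed order $k\ge2$. Exact computation has $c=k$, so network doubling has the optimal exponent for the exact variance. Relative approximation has $c=k$ for odd $k$, but $c=k/2$ for even $k$. In particular, a randomized algorithm approximates the true variance with the same exponent as inference, and this is impossible for every higher central moment. The lower bounds hold for posteriors learned from a uniform prior and an explicit, worst-case sample. The bound $k/2$ uses queries with many query variables, and it holds even for approximation within a factor $2^{n^{0.99}}$.

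*Keywords:* Bayesian belief network; Variance; Skewness; Kurtosis; Bucket elimination; Fine-grained complexity

## 1. Introduction

A belief net learned from a finite sample has uncertain parameters, and so each probability that it reports has a posterior distribution. Van Allen et al. [24] study this distribution through a first-order expansion. Their MeanVar algorithm returns the plug-in response and its asymptotic variance, and they obtain error bars by fitting a Normal or Beta model to these two numbers. MeanVar has the same worst-case complexity as inference.

There are two natural ways to improve this result. The first is to replace the asymptotic variance by the true one. The difference can be large. If the response is a product of $n$ independent $\mathrm{Be}(\alpha,\alpha)$ parameters, with mean $\mu=2^{-n}$, then the asymptotic and true variances are

$$\mu^2\,\frac{n}{2\alpha+1}\qquad\text{and}\qquad \mu^2\Big[\Big(1+\frac1{2\alpha+1}\Big)^n-1\Big].$$

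Relative accuracy matters, for example, when classifiers are weighted by their inverse variances [14]. For forward queries, the network doubling method of Hooper et al. [8] gives the true variance, but it squares the size of every table. The recent algorithm of Nakamura et al. [19] is also quadratic in the size of the compiled network.

The second improvement is to go beyond two moments. The experiments in [24] identify skew as the main weakness of the Normal model, and a Beta model fitted to two moments can only guess at the skew.

We therefore seek the fastest algorithm that takes

- a belief net structure, with a variable ordering of induced width $w$,
- a Dirichlet posterior for each row of each conditional probability table, and
- a forward query,

and returns the $k$th central moment of the response. Table 1 gives the answer.

**Table 1.** The best exponent $c$ in a running time $\mathrm{poly}\cdot2^{cw}$, for forward queries on binary variables. The lower bounds assume SETH.

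| Central moment | 2nd | 3rd | 4th | 5th | 6th | odd $k$ | even $k$ |
|---|---|---|---|---|---|---|---|
| Exact | 2 | 3 | 4 | 5 | 6 | $k$ | $k$ |
| Within a factor $1\pm\varepsilon$ | 1 | 3 | 2 | 5 | 3 | $k$ | $k/2$ |

So the first improvement is possible without changing the exponent, provided we accept a small relative error. The second is not. The cost is also not monotone in the order: the fourth central moment is easier to approximate than the third. The upper bound $k$ follows from a routine extension of network doubling, and the upper bound $k/2$ adapts known tensor sketches. Our main contribution is the pair of matching lower bounds.

Section 2 gives the background, and Section 3 states the lower bounds. Section 4 presents the approximation algorithm. Section 5 constructs the hard instances, and Section 6 discusses earlier work. Appendix A applies the exact lower bound to decision diagrams. Appendix B contains the remaining proofs.

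## 2. Preliminaries

### 2.1. Belief nets

A belief net is a directed acyclic graph on $n$ variables, each with at most $r$ values, together with a conditional probability table (CPtable) for each variable. We treat $r$ as a constant. The *family* of a variable $C$ consists of $C$ and its parents $\mathrm{pa}(C)$. The CPtable of $C$ has one row $\Theta_{C|\mathbf f}$ for each assignment $\mathbf f$ to the parents.

As in [24], all rows are independent and Dirichlet distributed. We take the hyperparameters to be positive integers. With a uniform prior and a complete sample, each hyperparameter is one plus the corresponding count. We write $\hat\Theta=\mathrm E[\Theta]$.

Bucket elimination [6] sums a product of tables by repeatedly joining tables and summing out a variable. Given an ordering of induced width $w$, no table it builds involves more than $w+1$ variables. We will use a standard fact about width. Suppose a sequence of sets, called bags, is such that each family lies in some bag and the bags containing any one variable are consecutive. If each bag has at most $w+1$ members, the sequence yields an ordering of induced width at most $w$.

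### 2.2. Moments of a response

The response to a query is $q(\Theta)=\mathrm P(\mathbf H=\mathbf h\mid\mathbf E=\mathbf e,\Theta)$, where $\mathbf H$ and $\mathbf E$ are disjoint sets of variables. Its mean, raw moments and central moments are

$$\mu=\mathrm E[q],\qquad \nu_k=\mathrm E[q^k],\qquad \mu_k=\mathrm E[(q-\mu)^k].$$

The variance is $\sigma^2=\mu_2$. The skewness and kurtosis are $\mu_k/\sigma^k$ for $k=3$ and $k=4$. The order $k$ is always a constant.

**Definition 1.** A query is *forward* if every parent of a variable in $\mathbf E$ is also in $\mathbf E$.

For a forward query, the CPtables of the evidence variables cancel in Bayes' rule. Hence

$$q(\Theta)=\sum_{x}\prod_C F_C(x),\tag{1}$$

where $x$ ranges over complete assignments. Here $F_C(x)=0$ if $x_C$ contradicts $\mathbf h$ or $\mathbf e$. Otherwise $F_C(x)$ is $1$ for $C\in\mathbf E$, and is the CPtable entry selected by $x$ for $C\notin\mathbf E$.

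Independence of the CPtables gives $\mu=q(\hat\Theta)$. (For general queries this identity is only approximate [8].) It also gives

$$\nu_k=\sum_{x^1,\dots,x^k}\ \prod_C\mathrm E\Big[\prod_{j=1}^kF_C(x^j)\Big].\tag{2}$$

We call $x^1,\dots,x^k$ the *replicates*. Eq. (2) is a bucket elimination problem on the same graph, with $r^k$ values per variable. It therefore yields $\nu_k$ and $\mu_k$ exactly in $O(nr^{kw})$ arithmetic operations. For $k=2$ this is network doubling [8].

### 2.3. Measuring the cost

An instance $I$ consists of the graph, the ordering, the query, and the hyperparameters written in unary. Its length is $|I|$. Algorithms may be randomized, with error probability at most $1/3$. We use the randomized form of the hypothesis of Impagliazzo and Paturi [9].

**SETH.** For every $\eta>0$ there is a $d$ such that no algorithm decides the satisfiability of $d$-CNF formulas on $s$ variables in time $O(2^{(1-\eta)s})$.

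Our lower bounds need neither extreme probabilities nor an unusual prior.

**Definition 2.** An instance is *regular* if

1. every variable takes the values $\pm1$, and there is no evidence;
2. the posterior comes from the uniform prior and a complete sample, which is supplied as part of the instance;
3. every entry of $\hat\Theta$ lies in $[1/4,3/4]$.

## 3. The cost of the posterior moments

Our first result shows that Eq. (2) has the best possible exponent.

**Theorem 3.** *Assume SETH, and fix $k\ge2$ and $\eta>0$. Consider regular instances with a single query variable. No algorithm running in time $|I|^{O(1)}2^{(k-\eta)w}$ can*

*(a) compute $\mu_k$ exactly, or compute $\nu_k$ exactly;*

*(b) distinguish $\mu_k=0$ from $\mu_k>0$, if $k$ is odd.*

By (b), no relative approximation of an odd central moment has a smaller exponent than exact computation. The proof relies on exact cancellation, and the nonzero moments that it produces are very small. Our second result does not rely on cancellation, and it allows very large errors.

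**Theorem 4.** *Assume SETH, and fix $k\ge2$, $\eta>0$ and $0<\gamma<1$. Consider regular instances in which each node is a root or a leaf, and the query asks for the probability that all leaves equal $+1$. No algorithm running in time $|I|^{O(1)}2^{(k/2-\eta)w}$ can approximate any one of the following within a factor $2^{n^{1-\gamma}}$:*

*(a) the raw moment $\nu_k$;*

*(b) the central moment $\mu_k$;*

*(c) the standardized moment $\mu_k/\sigma^k$, if $k\ge3$.*

So even a very rough estimate of the skewness needs exponent at least $3/2$, and one of the kurtosis needs exponent at least $2$. Both theorems also apply to algorithms that handle general queries, since those include queries without evidence.

The use of many query variables in Theorem 4 cannot simply be dropped. For a query $\mathrm P(H=h)$ on one binary variable, conditioning on the CPtable of $H$ gives

$$\sigma^2\ \ge\ \sum_{\mathbf f}\mathrm P(\mathbf f\mid\hat\Theta)^2\,\mathrm{Var}(\Theta_{h|\mathbf f})\ \ge\ |I|^{-O(1)}.$$

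For even $k$ we have $\mu_k\ge\sigma^k$, so polynomially many posterior draws then suffice to estimate $\mu_k$.

## 4. Computing the moments: SketchElim

An even central moment is a squared norm: $\mu_{2j}=\|(q-\mu)^j\|^2$ in $L^2$ of the posterior. The function $(q-\mu)^j$ involves only $j$ replicates, and its norm can be estimated from a short random projection. We compute that projection by bucket elimination.

### 4.1. Bucket elimination with vector entries

Suppose each table $f_C$ has vectors in $\mathbb R^{I_C}$ as its entries, rather than numbers, and depends only on the family of $C$. The tables define the vector

$$v=\sum_x\bigotimes_C f_C(x)\ \in\ \bigotimes_C\mathbb R^{I_C}.\tag{3}$$

We compress it using TensorSketch [21,23]. Given index sets $I_1,I_2$ and a dimension $D$, choose independent uniformly random functions $h_l:I_l\to\mathbb Z_D$ and $s_l:I_l\to\{\pm1\}$ for $l=1,2$. Define a linear map into $\mathbb R^D$ by

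$$\mathcal T(e_i\otimes e_j)=s_1(i)\,s_2(j)\,e_{h_1(i)+h_2(j)}.\tag{4}$$

Taking $I_2$ to be a singleton gives a map on $\mathbb R^{I_1}$. For $y,y'\in\mathbb R^D$, the vector $\mathcal T(y\otimes y')$ is a cyclic convolution of two hashed vectors, and so takes $O(D\log D)$ operations.

Let $D$ be the least power of two with $D\ge18n$. The algorithm SketchElim has two steps.

**Step A.** For each table, draw a map (4) on $\mathbb R^{I_C}$ and apply it to every entry.

**Step B.** Run bucket elimination, joining tables two at a time. For each join draw a new map $\mathcal T$, and use $\mathcal T(y\otimes y')$ as the product of entries $y$ and $y'$ throughout that join. Sum out variables by adding vectors.

**Lemma 5.** *SketchElim returns $\mathcal Sv$, where $\mathcal S$ is a random linear map that does not depend on the table entries. For every fixed vector $z$,*

$$\mathrm E\|\mathcal Sz\|^2=\|z\|^2,\qquad \mathrm E\|\mathcal Sz\|^4\le3\|z\|^4 .$$

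*If each variable has at most $\rho$ values and each entry has $O(1)$ nonzero coordinates, then SketchElim uses $O(n^2\log n\cdot\rho^{w+1})$ arithmetic operations.*

### 4.2. How SketchElim yields moments

We regard a product of CPtable entries as a vector, by expanding it in polynomials that are orthonormal under the posterior. This gives the following result.

**Theorem 6.** *Fix $r$ and $k\ge2$, and let $0<\varepsilon<1$. Each quantity below can be estimated within a factor $1\pm\varepsilon$, with probability at least $2/3$, using $O(\varepsilon^{-2}n^2\log n\cdot r^{cw})$ arithmetic operations. It can also be so estimated in time $(|I|/\varepsilon)^{O(1)}r^{cw}$.*

*(a) For a forward query and even $k$: the central moment $\mu_k$, with $c=k/2$.*

*(b) For a forward query: the raw moment $\nu_k$, with $c=\lceil k/2\rceil$.*

*(c) For any query: the variance approximation returned by network doubling, with $c=1$.*

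The quantity in (c) is the unadjusted estimate of [8]. It is the variance of $q$ after the posterior is reweighted by $\mathrm P(\mathbf e\mid\Theta)^2$. For forward queries it equals $\sigma^2$, but in general it does not.

Theorems 3, 4 and 6, together with Eq. (2), establish Table 1. They also show that the exponent for approximating the kurtosis of a forward query on binary variables is exactly $2$, under SETH.

Part (a) gives conservative error bars at any sample size. Whenever an estimate $\hat\mu_k$ of an even moment meets its guarantee, Markov's inequality shows that the interval

$$\mu\pm\Big(\frac{\hat\mu_k}{(1-\varepsilon)\delta}\Big)^{1/k}$$

has posterior probability at least $1-\delta$.

## 5. The hard instances

Both reductions start from a $d$-CNF formula $\psi$ with $s$ variables and $m$ clauses, where $2\le m=O(s^d)$. Hidden constants may depend on $d$ and $k$.

### 5.1. Building the sample

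We first show how to prescribe a posterior using a small sample. A *design* on a graph with $\pm1$ variables assigns to each node $C$ a function $\varphi_C$ of its parents, with values in $\{-1,0,1\}$. Put $\chi_C(x)=x_C\,\varphi_C(x_{\mathrm{pa}(C)})$.

The design is *admissible* if, for all nodes $C\ne C'$, either $\varphi_C\equiv0$ or $\chi_C$ is an odd function of some variable outside the family of $C'$.

**Lemma 7.** *Consider an admissible design on $n_0\ge2$ nodes, each with at most $\Delta$ parents, and let $K=2n_0$. In time $n_0^{O(\Delta+1)}$ one can construct a complete sample with the following property. If $M$ is its size and $M_C=M2^{-|\mathrm{pa}(C)|}$, then $M_C\ge2$, and the number of records with $C=c$ and parent assignment $\mathbf f$ is*

$$\frac{M_C}{2}\Big(1+\frac{c\,\varphi_C(\mathbf f)}{K}\Big).\tag{5}$$

Eq. (5) remains true, with the same $K$, if we repeat the whole sample. It also remains true if we add a copy of a leaf and copy its column of the sample.

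Under the uniform prior, Eq. (5) gives

$$\hat\Theta_{C=+1|\mathbf f}=\frac{1+\beta_C\varphi_C(\mathbf f)}2,\qquad \beta_C=\frac{M_C}{K(M_C+2)}\in\Big[\frac1{2K},\frac1K\Big].\tag{6}$$

These means lie in $[1/4,3/4]$. Within one CPtable, the distribution of a row depends only on its design value. *Complementing* a row, that is, exchanging its two entries, gives the distribution for the opposite design value.

### 5.2. Instances for exact computation

The network will hold only $s/k$ of the formula's variables. Each of the $k$ replicates will use them for a different part of a truth assignment.

Pad $s$ to a multiple of $k$, and split the variables of $\psi$ into $k$ groups of equal size. For $x\in\{\pm1\}^{s/k}$, let $b_{i,j}(x)=1$ if assigning $x$ to group $j$ makes some literal of clause $i$ true. Otherwise let $b_{i,j}(x)=0$.

The roots all have design value $0$. They are

- $X=(X_1,\dots,X_{s/k})$;
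- $\lceil\log_2k\rceil$ bits, read as a number $J\in\{1,\dots,2^{\lceil\log_2k\rceil}\}$;
- $V_1,\dots,V_k$, with subscripts taken modulo $k$;
- $G_1,\dots,G_m$ and $S_0$.

The other nodes are $S_1,\dots,S_m$ and $H$. Define

$$g_i(j,x,y)=\begin{cases}(1+y)/2& j\le k,\ b_{i,j}(x)=1,\\ y& j=1,\ b_{i,1}(x)=0,\\ 1&2\le j\le k,\ b_{i,j}(x)=0,\\ 0&j>k.\end{cases}\tag{7}$$

The parents of $S_i$ are $S_{i-1}$, $J$, $G_i$, and the at most $d$ coordinates of $X$ on which $g_i$ depends. The parents of $H$ are $S_0,S_m,J,V_1,\dots,V_k$. Set

$$\varphi_{S_i}=S_{i-1}\,g_i(J,X,G_i),\qquad \varphi_H=\begin{cases}\tau\,S_0S_mV_1V_2&J=1,\\ S_0S_mV_JV_{J+1}&2\le J\le k,\\0&J>k.\end{cases}\tag{8}$$

Here $\tau=\pm1$, so there are two instances. In both, the query is $\mathrm P(H=+1)$.

The design is admissible. The function $\chi_H$ is odd in $H$, which belongs to no other family. The function $\chi_{S_i}$ is odd in each of $S_{i-1}$ and $S_i$, and no other family contains both, because $m\ge2$. The number of parents is bounded, so Lemma 7 gives regular instances of size $s^{O(1)}$.

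For $i=1,\dots,m$, take the bag containing $X,J,V_1,\dots,V_k,S_0,H,S_{i-1},S_i,G_i$. These bags give

$$w\le s/k+O(1).\tag{9}$$

### 5.3. Instances for approximation

Here the network reads many copies of a truth assignment, and checks one clause against each copy. It remembers only a fingerprint of the previous copy, about $2s/k$ bits long. One fingerprint is too weak to prevent the copies from changing. However, parameter uncertainty pushes all $k$ replicates to read the same copies while they choose their fingerprints separately, and $k$ fingerprints are strong enough.

Pad $s$ to a square $\ell^2$, and split the variables into $\ell$ blocks of $\ell$ bits. Let $Q=2^u$, where $u$ is the least integer with

$$Q^k\ge8m\ell\,k^k2^\ell.$$

Then $u=\ell/k+O(\log s)$. Encode the block values $a$ injectively as polynomials $p_a$ of degree less than $k$ over the field $\mathbb F_Q$. Let $\kappa(a,a')$ be the fraction of points at which $p_a$ and $p_{a'}$ agree. Distinct polynomials agree at fewer than $k$ points, so

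$$\kappa(a,a)=1,\qquad \sum_{a'\ne a}\kappa(a,a')^k\le2^\ell(k/Q)^k\le\frac1{8m\ell}.\tag{10}$$

There are $R=2s+20$ rounds and $T=Rm\ell$ steps. The steps $t=1,\dots,T$ list the triples (round, clause $i$, block $j$) in lexicographic order. Step $t$ has the following roots, all with design value $0$:

- $\ell$ bits $A_t$, holding a value for block $j$;
- two groups $U_t,W_t$ of $u$ bits, each holding a field element;
- one bit $Y_t$, read as a truth value.

There are $N=T(\ell+2u+1)$ roots in all. An assignment to the roots *passes test $t$* if

1. $W_t=p_{A_t}(U_t)$;
2. $W_{t-\ell}=p_{A_t}(U_{t-\ell})$, if $t>\ell$;
3. $Y_t$ is true exactly when either $A_t$ makes some literal of clause $i$ true, or $j>1$ and $Y_{t-1}$ is true;
4. $Y_t$ is true, if $j=\ell$.

Each step also has two leaves. The *test leaf* has as parents the at most $\ell+4u+2$ bits used in test $t$. Its design value is $1$ if the test passes and $0$ otherwise. The *synchronizing leaf* has parents $A_t$, and its design value is always $0$.

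This design is admissible, since only leaves have nonzero design values. Apply Lemma 7, which fixes $K=2(N+2T)$. Let $\Lambda=kN+10$, and enlarge the instance in the following order.

1. Replace each test leaf by $L_1=2K\Lambda$ copies. Let $n_1=N+TL_1$ be the number of roots and test leaves.
2. Repeat the sample $8k^2n_1$ times, and let $M$ be its new size. By Eq. (5), every hyperparameter is now at least $2k^2n_1$.
3. Replace each synchronizing leaf by $L_2=(M+4)\Lambda$ copies.

The query asks for the probability that all leaves equal $+1$. The instance is regular, and it can be built in time $2^{O(\sqrt s\log s)}$.

For step $t$, use the bag containing $A_t$, $Y_{t-1}$, $Y_t$, and $U_{t'},W_{t'}$ for $t-\ell\le t'\le t$, omitting any subscripts below $1$. Repeat this bag once for each leaf of the step, with that leaf added. This gives

$$w\le 2u(\ell+1)+\ell+2=2s/k+O(\sqrt s\log s).\tag{11}$$

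## 6. Related work

The delta method for belief net responses appears in Kleiter [12] and Van Allen et al. [24], and it has since been applied to probabilistic circuits [4]. Exact second moments were propagated in restricted networks by Neapolitan and Kenevan [20]. Hooper et al. [8] introduced network doubling, and observed that it doubles the exponent of inference. Theorem 3 shows that, under SETH, this is unavoidable for an exact variance. Theorem 6 removes the doubling of the exponent when a relative error is allowed.

Nakamura et al. [19] compute the variance of a weighted model count in time quadratic in the size of a structured d-DNNF. They deduce a polynomial-time algorithm for the variance of a marginal at constant treewidth. Their hardness results concern larger circuit classes. Our lower bound applies within their tractable class; see Appendix A. Khosravi et al. [11] compute higher moments with circuits, but their randomness lies in the inputs and not in the parameters.

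Chandrasekaran et al. [5] give conditional lower bounds for ordinary inference in terms of treewidth. Lokshtanov et al. [16] introduced the use of SETH to fix the exponential base for problems on graphs of small width, and their reductions also repeat the clause checks many times. Splitting the variables of a formula into groups, as in Section 5.2, comes from Williams [25] and Pătraşcu and Williams [22]. Our setting adds a difficulty: the replicates are identical, and they interact only through Dirichlet rows that must all come from one sample.

The closest precedent that we know for the exponent $k/2$ is due to Li, Wang and Woodruff [15]. They show that, for $p\ge2$, a data structure estimating $\|Ax\|_p$ for a matrix with $d$ columns needs $\tilde\Omega(d^{p/2})$ bits. Their use of nearly orthogonal vectors suggested the fingerprints in Section 5.3. Their result bounds space, and does not give a time bound for our inputs, whose entire description has length $2^{o(w)}$. Polynomial fingerprints [13] and the sample space in Lemma 7 [10] are classical.

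The sketching tools of Section 4 are also known. TensorSketch is due to Pagh [21] and Pham and Pagh [23], and a variance bound appears in [2]. Ahle et al. [1] apply it recursively. Sketches for tensor trains and tensor networks are developed in [3,7,17,18]. Lemma 5 is a version of these ideas for bucket elimination, and we prove it for completeness.

## 7. Conclusion

### Further extensions

Table 1 is complete for central moments, but some related questions remain open. For approximating odd *raw* moments, we have only placed the exponent between $k/2$ and $(k+1)/2$. We do not know whether a deterministic algorithm can match Theorem 6. Our lower bounds use constructed samples, and say nothing about typical ones. Finally, for queries that are not forward, our algorithm approximates the doubling estimate and not the true variance.

### Contributions

MeanVar obtains an asymptotic variance at the cost of inference. For forward queries on binary variables, and under SETH, we have determined how far this extends to the true central moments. The true variance can be approximated with the same exponent as inference, while its exact value needs twice that exponent. Every higher central moment is more expensive, even to approximate: the exponent is $k$ for odd $k$ and $k/2$ for even $k$.

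## Appendix A. The decision diagram case

In the setting of [19], each Boolean variable has a random pair of weights, one for each of its values, and pairs for different variables are independent. The task is to compute the variance of the weighted model count from the first two moments of the weights. Their quadratic algorithm applies in particular to ordered binary decision diagrams (OBDDs).

**Corollary 8.** *Assume SETH, and fix $\eta>0$. No algorithm computes this variance exactly for OBDDs of size $B$ in time $B^{2-\eta}$ times a polynomial in the number of variables and the bit length of the given moments.*

*Proof.* Take either instance of Section 5.2 with $k=2$. Introduce one Boolean variable for each CPtable row, with the two entries of that row as its weights. An assignment to these variables determines a value for every node, in topological order: each node takes the value of the variable for the row that its parents select. The weighted count of the assignments that produce $H=+1$ is $q(\Theta)$.

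Read the variables node by node, in the order $X,J,V_1,\dots,V_k,S_0,G_1,S_1,\dots,G_m,S_m,H$. It suffices to remember $X$ and $O(1)$ further bits. This gives an OBDD that can be built in time $s^{O(1)}2^{s/2}$. By the proof of Theorem 3, the variances for $\tau=+1$ and $\tau=-1$ differ exactly when $\psi$ is satisfiable. We may assume $\eta\le1$. The stated algorithm would then decide $\psi$ in time $s^{O(1)}2^{(1-\eta/2)s}$ for every $d$. $\square$

## Appendix B. Proofs

**Proof of Theorem 3.** Use the instances of Section 5.2. Let $\pi_j=\mathrm P(J=j\mid\Theta)$ and $B_j=\mathrm E[H\mid J=j,\Theta]$. Then

$$2q-1=\sum_j\pi_jB_j.\tag{B.1}$$

The bits of $J$ are roots, so no $B_j$ involves their rows. Hence the vector $(\pi_j)$ is independent of the vector $(B_j)$.

*Step 1: Symmetries.* Complementing all rows of $H$ with $J=j$ negates $B_j$ and fixes the other $B_{j'}$. For $j>k$ this preserves the posterior. For $j=1$ it exchanges the posteriors of the two instances.

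Now fix $j\le k$. Complement the row of $V_j$, and exchange each pair of rows of $H$ whose parent assignments differ only in $V_j$. This merely renames the values of $V_j$, so it changes no $B_{j'}$. By Eq. (8), it negates the design values of the rows of $H$ with $J\in\{j-1,j\}$, where $0$ is read as $k$, and it preserves all the others. Next complement those rows. The combined map preserves the posterior, and it negates exactly $B_{j-1}$ and $B_j$.

It follows that $\mathrm E\prod_jB_j^{a_j}=0$ unless $a_1,\dots,a_k$ have the same parity and $a_j$ is even for all $j>k$. Among monomials of degree at most $k$, this leaves only $B_1\cdots B_k$ and those whose exponents are all even. The expectation of a monomial with even exponents does not depend on $\tau$.

Expand the powers of Eq. (B.1). We find that $\mu=1/2$, that $\mu_2,\dots,\mu_{k-1}$ do not depend on $\tau$, and that

$$2^k\mu_k=\Gamma_0+\tau\,k!\;\mathrm E[\pi_1\cdots\pi_k]\;\Gamma.\tag{B.2}$$

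Here $\Gamma$ is the value of $\mathrm E[B_1\cdots B_k]$ for $\tau=+1$. The term $\Gamma_0$ does not depend on $\tau$, and it is zero when $k$ is odd. Also $\mathrm E[\pi_1\cdots\pi_k]>0$.

*Step 2: The value of $\Gamma$.* Condition on the rows of all roots. Then $B_j$ depends only on those rows of $S_1,\dots,S_m,H$ that have $J=j$. These sets of rows are disjoint, so $B_1,\dots,B_k$ are conditionally independent. Each $B_j$ is a sum of products with one entry from each of these CPtables. Its conditional mean $\bar B_j$ is therefore found by replacing those entries by their means.

Write $\zeta_j=\mathrm E[V_j\mid\Theta]$, $\xi_i=\mathrm E[G_i\mid\Theta]$ and $\beta=\beta_H\prod_i\beta_{S_i}>0$. By Eq. (6), a node $C$ whose rows are at their means has expected value $\beta_C\varphi_C$ given its parents. Applying this along the chain, the expected value of $S_m$ given the roots is $S_0\prod_i\beta_{S_i}g_i(J,X,G_i)$. Since $S_0^2=1$ and $g_i$ is affine in its last argument,

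$$\bar B_j=\beta\,\zeta_j\zeta_{j+1}\sum_x\mathrm P(X=x\mid\Theta)\prod_{i=1}^mg_i(j,x,\xi_i).$$

Multiply over $j$ and average over the rows of the roots:

$$\Gamma=\beta^k\prod_{j=1}^k\mathrm E[\zeta_j^2]\sum_{x^1,\dots,x^k}\mathrm E\Big[\prod_{j=1}^k\mathrm P(X=x^j\mid\Theta)\Big]\prod_{i=1}^m\mathrm E\Big[\prod_{j=1}^kg_i(j,x^j,\xi_i)\Big].$$

Every factor outside the final product over $i$ is positive. Fix a clause $i$, and let $t$ be the number of indices $j\le k$ with $b_{i,j}(x^j)=1$. By Eq. (7), the factor for this clause is $2^{-t}\mathrm E[(1+\xi_i)^t]$ if $b_{i,1}(x^1)=1$. Otherwise it is $2^{-t}\mathrm E[\xi_i(1+\xi_i)^t]$.

The variable $\xi_i$ is symmetric and nondegenerate, so its odd moments vanish and its even moments are positive. The factor is thus zero for $t=0$ and positive for $t>0$. Hence $\Gamma>0$ if $\psi$ is satisfiable, and $\Gamma=0$ otherwise.

*Step 3: Conclusion.* By Eq. (B.2), $\psi$ is satisfiable exactly when the two instances have different values of $\mu_k$. The same holds for $\nu_k$, because their means and lower central moments agree. For odd $k$, the instance with $\tau=+1$ has $\mu_k>0$ if $\psi$ is satisfiable, and $\mu_k=0$ otherwise.

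We may assume $\eta\le1$. By Eq. (9), an algorithm for (a) or (b) would decide $\psi$ in time $s^{O(1)}2^{(1-\eta/k)s}$ for every $d$. This contradicts SETH. $\square$

**Proof of Theorem 4.** Use the instance of Section 5.3.

*Step 1: Assignments that pass every test.* Fix values $a=(a_1,\dots,a_T)$ for $A_1,\dots,A_T$. They form $Rm$ consecutive truth assignments, one for each pair of a round and a clause. Call $a$ *accepting* if each of these assignments satisfies its own clause.

Conditions 1 and 3 determine all $W_t$ and $Y_t$ from $a$ and the $U_t$. Condition 4 then holds at every step exactly when $a$ is accepting. Condition 2 places one constraint on each $U_t$ with $t\le T-\ell$, namely $p_{a_t}(U_t)=p_{a_{t+\ell}}(U_t)$. So $a$ has exactly $Q^Tf(a)$ extensions that pass every test, where

$$f(a)=\mathbf 1[a\text{ is accepting}]\prod_{t>\ell}\kappa(a_{t-\ell},a_t).$$

Let $Z=\sum_af(a)^k$. If $\psi$ is satisfiable, then repeating one satisfying assignment shows that $Z\ge1$.

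Suppose $\psi$ is unsatisfiable and $a$ is accepting. In each round the $m$ assignments cannot all be equal. So there are at least $R$ steps with $a_t\ne a_{t-\ell}$. Hence, for every $a$,

$$f(a)^k\le2^{-R}\prod_{t>\ell}2^{\mathbf 1[a_t\ne a_{t-\ell}]}\,\kappa(a_{t-\ell},a_t)^k.$$

Sum over $a_T,a_{T-1},\dots,a_{\ell+1}$ in turn using Eq. (10), and then over the $2^s$ values of $(a_1,\dots,a_\ell)$. This gives

$$Z\le2^{s-R}\Big(1+\frac1{4m\ell}\Big)^T\le2^{s-R}e^{R/4}\le2^{s-R/2}=2^{-10}.\tag{B.3}$$

*Step 2: The terms of Eq. (2).* The nonzero terms are indexed by the $2^{kN}$ tuples $(x^1,\dots,x^k)$ of assignments to the roots. Call a tuple *clean* if all its members pass every test and have the same $a$. By Step 1, there are exactly $Q^{kT}Z$ clean tuples.

First consider the $n_1$ roots and test leaves. If $\theta\sim\mathrm{Be}(\alpha,\alpha')$ has mean $\hat\theta$, then

$$\frac{\mathrm E[\theta^i(1-\theta)^j]}{\hat\theta^i(1-\hat\theta)^j}=\frac{\prod_{l<i}(1+l/\alpha)\prod_{l<j}(1+l/\alpha')}{\prod_{l<i+j}(1+l/(\alpha+\alpha'))},$$

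where the products start at $l=0$. The logarithm of this ratio has absolute value at most $(i+j)^2/\min(\alpha,\alpha')$. In one CPtable, the numbers $i+j$ for the different rows sum to $k$. Every hyperparameter is at least $2k^2n_1$. So these $n_1$ nodes together contribute the corresponding product of posterior means, times a factor in $[e^{-1/2},e^{1/2}]\subset[1/2,2]$.

In that product of means, the roots contribute $2^{-kN}$. Let $\beta_t$ be the constant of Eq. (6) for the test leaves of step $t$. For each replicate, these leaves contribute $((1+\beta_t)/2)^{L_1}$ if the replicate passes test $t$. A failure multiplies this by

$$(1+\beta_t)^{-L_1}\le\Big(1+\frac1{2K}\Big)^{-2K\Lambda}\le2^{-\Lambda}.$$

Now consider a synchronizing leaf of step $t$. Its rows are independent $\mathrm{Be}(\alpha,\alpha)$ variables, with $\alpha=1+M2^{-\ell-1}$. Their $j$th moment is

$$\lambda_j=\prod_{l<j}\frac{\alpha+l}{2\alpha+l}.$$

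If all replicates agree on $A_t$, the leaf contributes $\lambda_k$. Otherwise it contributes $\lambda_{j_1}\lambda_{j_2}\cdots$ for a partition $k=j_1+j_2+\cdots$ with at least two parts.

Write out the $k$ fractions in this product, part by part, and compare them in order with those of $\lambda_k$. The fractions increase with $l$, so none exceeds its counterpart. Moreover, the first fraction of the second part is $1/2$, while its counterpart is at least $(\alpha+1)/(2\alpha+1)$. So the product is at most $\lambda_k(1-1/(2\alpha+2))$. Since $2\alpha+2\le M+4$, the $L_2$ copies together penalize a disagreement by a factor of at most $e^{-\Lambda}\le2^{-\Lambda}$.

Put

$$\omega=2^{-kN}\lambda_k^{TL_2}\prod_{t=1}^T\Big(\frac{1+\beta_t}2\Big)^{kL_1},\qquad \vartheta=Q^{kT}\omega.$$

We have shown that each clean tuple contributes between $\omega/2$ and $2\omega$. All other tuples together contribute at most $2^{kN}\cdot2\cdot2^{-\Lambda}\omega=2^{-9}\omega$. With Eq. (B.3), this gives

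$$\nu_k\ge\vartheta/2\ \text{ if }\psi\text{ is satisfiable},\qquad \nu_k\le2^{-8}\vartheta\ \text{ otherwise}.\tag{B.4}$$

The rational number $\vartheta$ can be computed in time $2^{o(s)}$.

*Step 3: The second moment.* Let $\hat p(x)$ be the probability under $\hat\Theta$ that the roots equal $x$ and all leaves equal $+1$. Then $\mu=\sum_x\hat p(x)$. In Eq. (2) for the second moment, keep only the terms with $x^1=x^2$.

In such a term, each node contributes at least the square of its mean. The synchronizing leaves of the first step contribute an additional factor

$$(\lambda_2/\lambda_1^2)^{L_2}=\Big(1+\frac1{2\alpha+1}\Big)^{L_2}\ge2^\Lambda.$$

By the Cauchy–Schwarz inequality,

$$\nu_2\ge2^\Lambda\sum_x\hat p(x)^2\ge2^{\Lambda-N}\mu^2\ge4\mu^2.\tag{B.5}$$

*Step 4: Amplification.* Suppose the instance has $n_2$ nodes. Take $L=n_2^{\lceil1/\gamma\rceil}$ disjoint copies, copying the columns of the sample, and again ask that all leaves equal $+1$. The new instance is regular, has size $2^{o(s)}$, and has the same width. It has $n=Ln_2\le L^{1+\gamma}$ nodes, so $n^{1-\gamma}\le L$.

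Mark its moments with a star. The new response is a product of $L$ independent copies of the old one, so $\nu_j^*=\nu_j^L$. By Eq. (B.4), the satisfiable and unsatisfiable cases are separated by the known thresholds $(\vartheta/2)^L$ and $(2^{-8}\vartheta)^L$, whose ratio is $2^{7L}$. Any estimate of $\nu_k^*$ within a factor $2^{3L}$ therefore decides $\psi$. An algorithm for (a) supplies such an estimate.

For (b), Eq. (B.5) gives $\mu^*\le2^{-L}(\nu_2^*)^{1/2}\le2^{-L}(\nu_k^*)^{1/k}$. Also $\nu_{k-i}^*\le(\nu_k^*)^{(k-i)/k}$. The binomial expansion of $\mu_k^*$ now yields

$$|\mu_k^*-\nu_k^*|\le\big((1+2^{-L})^k-1\big)\nu_k^*\le\nu_k^*/2$$

for large $s$. So an algorithm for (b) estimates $\nu_k^*$ within a factor $2^{L+1}$.

We may assume $\eta\le1/2$. For (c), use Theorem 6(a) to estimate the variance within a factor $2$, in time $2^{w+o(s)}$. This is within the allowed time, because $k\ge3$ implies $k/2-\eta\ge1$. Combined with an algorithm for (c), it estimates $\nu_k^*$ within a factor $2^{L+O(1)}$. Taking medians of a constant number of runs keeps the total error probability below $1/3$.

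In each case, Eq. (11) shows that $\psi$ is decided in time $2^{(1-2\eta/k+o(1))s}$ for every $d$. This contradicts SETH. $\square$

**Proof of Lemma 5.** First consider one map (4). For $a=(i,j)$, write $s_a=s_1(i)s_2(j)$ and $h_a=h_1(i)+h_2(j)$. Then

$$\|\mathcal Tz\|^2=\sum_{a,b}z_az_b\,s_as_b\,\mathbf 1[h_a=h_b].$$

Since $\mathrm E[s_as_b]=\mathbf 1[a=b]$, its mean is $\|z\|^2$.

Expand its square as a sum over $(a,b,a',b')$. The terms with $a=b$ and $a'=b'$ add up to $\|z\|^4$. In every other term, the two hash equalities hold with probability at most $1/D$. The product of signs has mean zero unless the four first coordinates are equal in pairs, and likewise the four second coordinates.

There are nine ways to choose these two pairings. If they coincide, the sum of $|z_az_bz_{a'}z_{b'}|$ over the matching indices is $\|z\|^4$. If they differ, the sum is $\mathrm{tr}((AA^{\mathsf T})^2)\le\|z\|^4$, where $A_{ij}=|z_{(i,j)}|$. Hence

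$$\mathrm E\|\mathcal Tz\|^4\le(1+9/D)\|z\|^4.$$

The identity for the mean and this bound also hold for $\mathcal T\otimes\mathrm{Id}$. Indeed, $\|(\mathcal T\otimes\mathrm{Id})z\|^2$ is the sum of $\|\mathcal Tz_l\|^2$ over the slices $z_l$ of $z$, and we can apply Minkowski's inequality to that sum.

Each product in Step B is bilinear, so it distributes over the sums that eliminate variables. The output is therefore $\mathcal Sv$, where $\mathcal S$ applies the $n$ maps of Step A and then the $n-1$ maps of Step B, each tensored with an identity. These maps are independent. Conditioning on them in turn gives $\mathrm E\|\mathcal Sz\|^2=\|z\|^2$ and

$$\mathrm E\|\mathcal Sz\|^4\le(1+9/D)^{2n}\|z\|^4\le e\|z\|^4.$$

Finally, there are $O(n)$ table operations. Each involves at most $\rho^{w+1}$ entries and costs $O(D\log D)$ per entry. $\square$

**Proof of Theorem 6.** By Lemma 5 and Chebyshev's inequality, the average of $\lceil6/\varepsilon^2\rceil$ independent values of $\|\mathcal Sv\|^2$ lies within a factor $1\pm\varepsilon$ of $\|v\|^2$ with probability at least $2/3$. It remains to choose $v$.

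Let $j=\lfloor k/2\rfloor$. Let $\mathcal P_C$ be the space of polynomial functions of degree at most $j$ in the CPtable of $C$, with inner product $\mathrm E[gg']$. For each row, apply Gram–Schmidt to the monomials in its free coordinates, in order of increasing degree. This takes $O(1)$ operations per row, and gives an orthonormal system that begins with the constant $1$.

The rows are independent, so the products of these polynomials with total degree at most $j$ form an orthonormal basis of $\mathcal P_C$. A product of at most $j$ CPtable entries involves at most $j$ rows, and so has $O(1)$ nonzero coordinates. The CPtables are also independent. Hence $\bigotimes_Cg_C\mapsto\prod_Cg_C$ extends to a linear isometry from $\bigotimes_C\mathcal P_C$ into $L^2$ of the posterior.

*Even $k=2j$.* For $0\le i\le j$, let

$$v_i=\sum_{x^1,\dots,x^i}\bigotimes_C\ \prod_{l=1}^iF_C(x^l).$$

This has the form (3) with $\rho=r^i$, and by Eq. (1) it represents $q^i$. Thus

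$$\nu_k=\|v_j\|^2,\qquad \mu_k=\Big\|\sum_{i=0}^j\binom ji(-\mu)^{j-i}v_i\Big\|^2.$$

Compute $\mu=q(\hat\Theta)$ by ordinary inference. Compute all the vectors $\mathcal Sv_i$ with the same $\mathcal S$, and combine them linearly. This proves (a), and (b) for even $k$.

*Odd $k=2j+1$.* Let $y$ be an assignment to the family of $C$ with $F_C(y)\not\equiv0$. Let $\mathcal P_{C,y}$ be the space $\mathcal P_C$ with inner product $\mathrm E[F_C(y)gg']$. Up to a positive constant, this is the inner product for a Dirichlet posterior with at most one added count. It therefore has a basis of the same kind.

Define a table with entries in the orthogonal sum $\bigoplus_y\mathcal P_{C,y}$. Its entry at $(x^0,\dots,x^j)$ is $\prod_{l=1}^jF_C(x^l)$, placed in the summand selected by $x^0$. The entry is zero if $F_C(x^0)\equiv0$. In the resulting vector (3), terms with different $x^0$ are orthogonal. Therefore

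$$\|v\|^2=\sum_{x^0}\mathrm E\Big[q^{2j}\prod_CF_C(x^0)\Big]=\nu_{2j+1}.$$

Here $\rho=r^{j+1}$, which completes (b).

*Part (c).* Let $P_1=\mathrm P(\mathbf h,\mathbf e\mid\Theta)$ and $P_0=\mathrm P(\mathbf e\mid\Theta)$. Both are responses to queries without evidence, so we can sketch both with the same $\mathcal S$, taking $j=1$. The variance of $q=P_1/P_0$ under the posterior reweighted by $P_0^2$ is

$$\min_{t\in\mathbb R}\frac{\|P_1-tP_0\|^2}{\|P_0\|^2}.\tag{B.6}$$

Let $z_1,z_2$ be an orthonormal basis of the span of $P_0$ and $P_1$. (The one-dimensional case is simpler.) With probability at least $2/3$, averaging $O(\varepsilon^{-2})$ sketches preserves the squared norms of $z_1$, $z_2$ and $z_1+z_2$ within a factor $1\pm\varepsilon/9$. By polarization, it then preserves every squared norm in the span within a factor $1\pm\varepsilon/3$. Evaluating Eq. (B.6) with the sketched norms gives the required estimate.

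*Running time.* The operation count above allows square roots and a fast Fourier transform. To bound the time, compute convolutions directly and work with rational numbers. Square roots then occur only in normalizing the orthogonal bases. Round each normalizing constant once, to relative accuracy $\varepsilon/(100n)$.

This multiplies each coordinate of the tensor product by a fixed factor within $1\pm\varepsilon/50$. So it changes every squared norm by a factor within $1\pm\varepsilon/20$, which we absorb by starting with a smaller $\varepsilon$. All numbers then have bit length polynomial in $|I|$ and $\log(1/\varepsilon)$. $\square$

**Proof of Lemma 7.** Choose a field of size $2^b$ with $n_0\le2^b<2n_0$, and give each node its own field element. For each polynomial of degree at most $2\Delta+1$, evaluate it at these elements and read the first bit of each value as $\pm1$. This produces a multiset $\Omega$ of at most $(2n_0)^{2\Delta+2}$ complete assignments. By interpolation, any set of at most $2\Delta+2$ variables is uniformly distributed on $\Omega$.

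Put each $x\in\Omega$ into the sample $K+\sum_C\chi_C(x)$ times. This is a positive integer. Each $\chi_C$ has average zero on $\Omega$, so $M=K|\Omega|$. Since $|\Omega|\ge2^{|\mathrm{pa}(C)|}$, we also have $M_C\ge2$.

Fix a node $C'$, a value $c$ and a parent assignment $\mathbf f$. For any node $C$, the function

$$\mathbf 1[x_{C'}=c,\ x_{\mathrm{pa}(C')}=\mathbf f]\;\chi_C(x)$$

depends on at most $2\Delta+2$ variables. Its average on $\Omega$ therefore equals its average over all assignments. For $C\ne C'$ that average is zero, by admissibility. For $C=C'$ it is $2^{-|\mathrm{pa}(C')|-1}c\,\varphi_{C'}(\mathbf f)$. The required count is thus $|\Omega|\,2^{-|\mathrm{pa}(C')|-1}\big(K+c\,\varphi_{C'}(\mathbf f)\big)$, which is Eq. (5). $\square$
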